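\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\supp}{supp}

\title{Discovering Markov Blankets and Causal Mechanisms from\\ Selection-Biased Interventional Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask what multiple interventional datasets reveal about the Markov blanket (MB) and the causes of a variable when two things are unknown: (1) which variables were manipulated, and how; (2) the rule by which samples were kept. The probability of keeping a sample may be any positive continuous function of all the variables, shared by the datasets, so no conditional independence need survive. We assume hard interventions, positive continuous densities and no hidden confounders. Under a condition on the unknown experiments, the \emph{minority rule}, we prove that the selected distributions determine (a) the entire causal DAG, (b) the manipulated variables, and (c) every mechanism up to a reweighting of its own values. The reweighting is trivial for a binary or linear Gaussian variable that has a parent. This requires neither faithfulness nor a parametric model. For $M$ variables with at most $\Delta$ children each, $O(\Delta+\log M)$ random experiments satisfy the rule with high probability. Every non-adaptive design needs $\Omega(\Delta+\log M)$ experiments to find the DAG, even if the manipulated variables are disclosed. In contrast, under faithfulness an MB alone needs a number of random experiments logarithmic in its size. Finally, we give an algorithm with polynomial time and sample size for binary networks, when in-degrees and experiment sizes are bounded, probabilities and effects are bounded away from zero, and the rule holds with a margin.
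\end{abstract}

\section{Introduction}

In a causal Bayesian network, the parents, children and spouses of a target variable $T$ form its Markov blanket (MB). The MB suffices for predicting $T$, and the parents within it are the direct causes of $T$. \citet{yu2018} proposed to find both from several interventional datasets whose manipulated variables are unknown. They learn an MB in each dataset, and use the union of these sets for the true MB and the intersection for the causes.

However, this approach treats each dataset as a fair sample of the manipulated system. Experimental data are often filtered. A perturbed cell is sequenced only if it survives and passes quality control, and both events depend on the expression levels under study \citep{luo2026,hou2026}. If the filter depends on all the variables, it can destroy every conditional independence in every dataset. The union and the intersection of the MBs then both contain all variables other than $T$.

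Multiple datasets still carry information. For example, consider the network $A\to T\to B\leftarrow C$ and two datasets that passed the same filter, one observational and one with $T$ manipulated. The filter cancels in the ratio of their densities. What remains is a function of $T$ and $A$ only, which exposes $A$ as the parent of $T$.

The difficulty is that we may not know which experiment did what, and none need be observational. A ratio of two densities is then a product of many unknown mechanisms, their reciprocals and unknown intervention distributions. We cannot separate the factors by marginalizing the datasets, because this brings the filter back. This leads to three questions:
\begin{itemize}
\item Under what manipulation settings can we find the MB and the causes of a variable in spite of arbitrary selection?
\item Can we also recover the mechanisms, and so predict $T$ in the unselected population, from which we have no samples?
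\item How many datasets does this take?
\end{itemize}

We answer them for hard interventions on a network with positive continuous densities and no hidden confounders, where all datasets share one positive continuous selection function. Our contributions are as follows:
\begin{itemize}
\item We introduce the minority rule, a condition on the unknown experiments. Under it, the selected distributions determine the DAG and the manipulated variables (Theorem~\ref{thm:structure}). They also determine the mechanisms up to an ambiguity that we describe exactly for finite variables (Theorem~\ref{thm:mech}). In particular, they determine the population Bayes classifier of any binary variable that has a parent. No faithfulness or genericity assumption is used.
\item We show that the number of non-adaptive experiments needed to find the DAG is $\Theta(\Delta+\log M)$, where $M$ is the number of variables and $\Delta$ bounds the number of children (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For faithful networks and random experiments, finding an MB can take exponentially fewer datasets than telling a parent from a spouse within it (Theorems~\ref{thm:blanket} and~\ref{thm:lower}).
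\item We propose an algorithm, SIMB, that never models the selection function. For binary networks with bounded in-degree and experiment size, and under quantitative versions of our assumptions, it needs polynomial time and polynomially many samples (Theorem~\ref{thm:finite}).
\end{itemize}

The paper proceeds as follows. Section~\ref{sec:related} discusses related work and Section~\ref{sec:notation} defines the problem. Section~\ref{sec:theory} establishes identifiability, and Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:number} bounds the number of experiments, and Section~\ref{sec:conclusion} concludes.

\section{Related work}\label{sec:related}

Classical MB algorithms test conditional independence in one observational dataset \citep{margaritis1999,aliferis2010}. Three later groups of methods are relevant here.

The first group allows unknown manipulated variables. It includes global methods \citep{he2016,squires2020,jaber2020,xu2026}, invariant causal prediction \citep{peters2016}, and the local method of \citet{yu2018}. Recently, \citet{liu2026} extended local discovery to hidden confounders. These methods do not model selection. For labelled experiments without selection, order $\log M$ experiments are sufficient and in the worst case necessary \citep{eberhardt2005}.

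The second group learns graphs from experiments under selection. \citet{dai2025} study selection that precedes the intervention. The work closest to ours studies selection that follows it. \citet{luo2026} characterize and learn an equivalence class of graphs. \citet{hou2026} identify an ancestral graph from one single-variable experiment per variable, and also treat the case without hidden variables. Both papers allow hidden confounders and soft interventions, which we do not. Both require known manipulated variables and faithfulness, and both aim at the graph rather than the population mechanisms.

The third group recovers population quantities from a given graph or equivalence class \citep{bareinboim2014,evans2015,chen2026}. It has long been known that suitable odds ratios survive selection \citep{didelez2010}. A variable that is independent of selection given the outcome can also serve as an instrument, under a completeness condition \citep{dh2010}. The dataset index plays this role in our setting.

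Our proofs borrow three further ideas. Density ratios have been used to isolate changed factors in Markov networks \citep{liu2014} and in causal representation learning \citep{varici2023}. Learning a DAG by removing one variable at a time is standard \citep{mokhtarian2021}. Lemma~\ref{lem:decode}(a) is the usual null-space argument for decoding by linear programming \citep{candes2005}.

To summarize, we know of no earlier result that recovers a nonparametric DAG and its mechanisms under unrestricted shared selection from unknown multi-variable interventions, or that determines how many experiments this requires.

\section{Notations and Problem Definition}\label{sec:notation}

Table~\ref{tab:notation} lists the main notations. Each variable takes values in a finite set or in $\R$, and densities refer to counting or Lebesgue measure. We write $z$ for a configuration of all variables.

\begin{table}[t]
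\centering
\caption{Main notations}\label{tab:notation}
\begin{tabular}{|l|l|}\hline
\textbf{Notation} & \textbf{Meaning}\\\hline
$G$, $V$, $M$ & the DAG, its variables and their number\\\hline
$pa(X)$, $ch(X)$ & the parents and the children of $X$\\\hline
$pa[X]$, $ch[X]$ & the same sets with $X$ added\\\hline
$MB(T)$ & the parents, children and spouses of $T$ in $G$\\\hline
$\Delta$ & an upper bound on $|ch(X)|$\\\hline
$\Upsilon=(\Upsilon_1,\dots,\Upsilon_n)$ & the design: the variables manipulated in each dataset\\\hline
$W_X$ & the set $\{i: X\in\Upsilon_i\}$\\\hline
$w_X$, $\one$ & the indicator of $W_X$ and the all-ones vector in $\R^n$\\\hline
$\|y\|$, $\supp y$ & the $\ell_1$ norm (mass) and the support of $y\in\R^n$\\\hline
$\res(y,K)$ & a vector of least norm in $y+K$, for a subspace $K$\\\hline
\end{tabular}
\end{table}

The \emph{mechanism} of $X$ is its conditional density $f_X(z_X\mid z_{pa(X)})$. An edge $Y\to X$ means that $f_X$ does depend on $z_Y$. The \emph{population distribution} is $P=\prod_X f_X$. A variable without parents is a \emph{root}. We call $P$ \emph{faithful} if its conditional independences are exactly the d-separations of $G$ \citep{spirtes2000}.

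\begin{definition}[Selected interventional datasets]\label{def:model}
Dataset $D_i$, for $i=1,\dots,n$, consists of independent samples from
\begin{equation}\label{eq:model}
p_i(z)\;\propto\; s(z)\prod_{X\notin\Upsilon_i}f_X(z_X\mid z_{pa(X)})\prod_{X\in\Upsilon_i}q_{i,X}(z_X).
\end{equation}
Here $s(z)\in(0,1]$ is the probability of keeping a sample with values $z$, and $q_{i,X}$ is the density imposed on $X$ in experiment $i$. All factors are positive and continuous. If a root $X$ belongs to $\Upsilon_i$, then $q_{i,X}\ne f_X$.
\end{definition}

The last requirement only says that a root left unchanged does not count as manipulated. With $s\equiv1$, Eq.~\eqref{eq:model} is the model of \citet{yu2018}.

For finite variables, $p_i$ ranges over all positive distributions as $s$ varies. Each conditional independence is therefore a nontrivial polynomial constraint on $s$, and for almost every $s$ none holds in any dataset.

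\begin{definition}[Minority rule]\label{def:minority}
For $X\in V$ and $Y\in ch[X]$, let
\[
U_{X,Y}=\spn\bigl(\{\one\}\cup\{w_C: C\in ch[X],\ C\ne Y\}\bigr).
\]
The design satisfies the \emph{minority rule} if every variable is manipulated at least once and, for all such $X,Y$,
\[
\sum_{i\in W_Y}|y_i|<\tfrac12\|y\|\qquad\text{for every nonzero } y\in U_{X,Y}.
\]
The rule holds \emph{with a margin} if the left side is always at most $\frac13\|y\|$.
\end{definition}

Taking $y=\one$ shows that each variable is manipulated in fewer than half of the datasets. The other choices of $y$ require that the manipulations of $Y$ do not follow those of the other members of $ch[X]$ too closely.

Here is a simple sufficient condition. Suppose that every variable is manipulated and that no two members of any $ch[X]$ are manipulated together. Suppose also that, for each $Y\in ch[X]$, at least $2|W_Y|$ datasets manipulate no member of $ch[X]$. A vector of $U_{X,Y}$ takes one common value on those datasets and on $W_Y$, so the rule holds with a margin. This covers an unlabelled screen that manipulates one variable at a time, provided $M\ge\Delta+3$. Section~\ref{sec:number} shows that the following designs can satisfy the rule with far fewer datasets.

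\begin{definition}[Random design]
In a \emph{random design} with rate $\pi\in(0,\frac12)$, the events $X\in\Upsilon_i$ are independent and each has probability $\pi$.
\end{definition}

\begin{lemma}\label{lem:decode}
Assume the minority rule and let $Y\in ch[X]$.
(a) If $K$ is a subspace of $U_{X,Y}$ and $e$ vanishes outside $W_Y$, then $e$ is the unique vector of least norm in $e+K$.
(b) The vectors $\one$ and $w_C$, $C\in ch[X]$, are linearly independent.
\end{lemma}
\begin{proof}
(a) For nonzero $y\in K$ we have
$\|e+y\|\ge\|e\|-\sum_{i\in W_Y}|y_i|+\sum_{i\notin W_Y}|y_i|>\|e\|$.
(b) A linear dependence would place some $w_C$ in $U_{X,C}$. But $w_C$ is nonzero and has all its mass on $W_C$.
\end{proof}

\noindent\textbf{Problem Definition:} We are given $D_1,\dots,D_n$. The DAG, the design, the mechanisms, the $q_{i,X}$ and $s$ are all unknown. Except in Theorem~\ref{thm:finite}, we treat the densities $p_i$ as known exactly. There are two tasks:
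\begin{itemize}
\item Task 1: determine when $MB(T)$, $pa(T)$ and $f_T$ can be recovered, and from how many datasets.
\item Task 2: give an efficient algorithm for the recovery.
\end{itemize}

\section{Can we find the true MB and the causes from selected datasets?}\label{sec:theory}

We compare all datasets at once through the vector
\[
L(z)=\bigl(-\log p_1(z),\dots,-\log p_n(z)\bigr)\in\R^n .
\]
Let $g=-\log(sP)$. Let $h_X(z_X)\in\R^n$ have entry $\log q_{i,X}(z_X)$ for $i\in W_X$ and $0$ elsewhere. By Eq.~\eqref{eq:model}, up to a constant vector,
\[
L=g\,\one+\sum_{X\in V}\bigl((\log f_X)\,w_X-h_X\bigr).
\]
Fix a reference configuration $o$. For a function $F$, let $\partial_XF(z)=F(z)-F(z')$, where $z'$ is $z$ with $z_X$ reset to $o_X$. These operators commute. For $Y\ne X$, the \emph{first} and \emph{second differences at $X$} are
\begin{align}
\partial_XL&=(\partial_Xg)\,\one+\sum_{C\in ch(X)}(\partial_X\log f_C)\,w_C+e_X,\label{eq:first}\\
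\partial_X\partial_YL&=(\partial_X\partial_Yg)\,\one+\sum_{C\in ch[X]}(\partial_X\partial_Y\log f_C)\,w_C.\label{eq:second}
\end{align}
Here $e_X=(\partial_X\log f_X)w_X-\partial_Xh_X$ vanishes outside $W_X$. Selection affects only the coefficient of $\one$. The next lemma takes the place of faithfulness.

\begin{lemma}\label{lem:visible}
(a) $\partial_X\partial_Y\log f_C\equiv0$ unless $X,Y\in pa[C]$.
(b) If $Y\in pa(C)$, then $\partial_C\partial_Y\log f_C(z)\ne0$ for some $z$ that equals $o$ outside $pa[C]$.
(c) If $X$ is a root and $i\in W_X$, then $e_X(z)_i\neq0$ for some $z$ that equals $o$ outside $X$.
\end{lemma}
\begin{proof}
(a) The function $f_C$ depends only on $pa[C]$.
(b) Otherwise $\partial_Y\log f_C$ does not depend on $z_C$. Resetting $z_Y$ then multiplies the density of $C$ by a constant, which must be $1$. So $f_C$ does not depend on $z_Y$, a contradiction.
(c) Otherwise the densities $f_X$ and $q_{i,X}$ are proportional, hence equal.
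\end{proof}

\subsection{Finding the MB}

Up to sign, the entries of $\partial_T\partial_XL(z)$ are the log odds ratios of $T$ and $X$, given all other variables, in the $n$ datasets. We keep $X$ if this odds ratio \emph{varies} between datasets:
\[
\widehat B(T)=\{X\ne T:\ \partial_T\partial_XL(z)\notin\spn\{\one\}\text{ for some }z\}.
\]
Let $B(T)$ be the set of $X\ne T$ such that $\partial_T\partial_X\log f_C\not\equiv0$ for some $C$.

\begin{theorem}\label{thm:blanket}
(1) We have $pa(T)\cup ch(T)\subseteq B(T)\subseteq MB(T)$. In $P$, the target is independent of the remaining variables given $B(T)$. If $P$ is faithful, then $B(T)=MB(T)$.

(2) For every design, $\widehat B(T)\subseteq B(T)$. For fixed mechanisms and a random design with rate $\pi$, equality fails with probability at most $|MB(T)|(1-\pi)^{n-1}$.
\end{theorem}
\begin{proof}
(1) The inclusions follow from Lemma~\ref{lem:visible}(a,b). For $X\notin B(T)\cup\{T\}$ we have $\partial_X\partial_T\log P\equiv0$. Hence $\partial_T\log P$ depends only on $T$ and $B(T)$. This function determines the conditional density of $T$ given all other variables, which proves the independence. In particular, each such $X$ is independent of $T$ given $V\setminus\{T,X\}$. Under faithfulness this implies $X\notin MB(T)$.

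(2) The inclusion follows from Eq.~\eqref{eq:second}. For $X\in B(T)$, fix $z$ such that some $a_C=\partial_T\partial_X\log f_C(z)$ is nonzero. Apart from a common term, the entries of $\partial_T\partial_XL(z)$ are the i.i.d.\ sums $\sum_Ca_C(w_C)_i$. Conditioning on all terms but one with $a_C\ne0$ shows that no value has probability above $1-\pi$. So the $n$ entries coincide with probability at most $(1-\pi)^{n-1}$. A union bound over $X$ finishes the proof.
\end{proof}

\subsection{Finding the causes and the manipulated variables}

We remove variables from the bottom of the DAG. We do not marginalize them. Instead, we remember their vectors $w_C$ and work modulo those vectors. The key step is to recognize a variable that has no children left.

\begin{lemma}\label{lem:sink}
Assume the minority rule. Let $X\in R\subseteq V$ and
\[
K=\spn\bigl(\{\one\}\cup\{w_C:C\in ch(X)\setminus R\}\bigr).
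\]
Let $r$ be the dimension, modulo $K$, of the span of all second differences at $X$.
\begin{enumerate}
\item[(1)] If $r=0$, then $X$ is a root with no child in $R$, and $W_X=\bigcup_z\supp\res(\partial_XL(z),K)$.
\item[(2)] If $r=1$, take any second difference $y\notin K$ at $X$ and let $W=\supp\res(y,K)$. Then $X$ has no child in $R$ if and only if
\begin{equation}\label{eq:test}
\text{every $\partial_XL(z)$ agrees outside $W$ with some vector of $K$.}
\end{equation}
In that case $W_X=W$ and $pa(X)=\{Y\neq X:\partial_X\partial_YL(z)\notin K\text{ for some }z\}$.
\item[(3)] If $r\ge2$, then $X$ has a child in $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Gamma$ consist of the children of $X$ in $R$, together with $X$ itself if $X$ is not a root. By Eq.~\eqref{eq:second}, each second difference at $X$ is, modulo $K$, a combination of the $w_C$ with $C\in\Gamma$. These vectors are independent modulo $K$ by Lemma~\ref{lem:decode}(b). In particular $r\le|\Gamma|$.

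For each $C\in\Gamma$, some $\partial_X\partial_YL(z)$ has a nonzero coefficient on $w_C$. This follows from Lemma~\ref{lem:visible}(b), taking $Y=C$ if $C$ is a child, and $Y\in pa(X)$ if $C=X$.

Suppose $|\Gamma|\ge2$, and let $C$ be the last member of $\Gamma$ in a topological order. Then $C$ is a child of $X$, and $C\notin pa[C']$ for every other $C'\in\Gamma$. By Lemma~\ref{lem:visible}(a,b), some $\partial_X\partial_CL(z)$ is a nonzero multiple of $w_C$ modulo $K$. A second difference with a nonzero coefficient on another $w_{C'}$ is independent of it modulo $K$, so $r\ge2$.

Thus the cases $r=0$, $r=1$ and $r\ge2$ are the cases $|\Gamma|=0$, $|\Gamma|=1$ and $|\Gamma|\ge2$. This proves (3).

(1) Here $\Gamma=\emptyset$, and Eq.~\eqref{eq:first} gives $\partial_XL(z)\in e_X(z)+K$. The residual is $e_X(z)$ by Lemma~\ref{lem:decode}(a). The union of these supports is $W_X$ by Lemma~\ref{lem:visible}(c).

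(2) Write $\Gamma=\{C\}$. Then $y\in a\,w_C+K$ with $a\ne0$, and $K\subseteq U_{X,C}$. So $W=W_C$ by Lemma~\ref{lem:decode}(a).

If $C=X$, then $X$ has no child in $R$. Eq.~\eqref{eq:first} gives \eqref{eq:test}, and Eq.~\eqref{eq:second} with Lemma~\ref{lem:visible}(a,b) gives the formula for $pa(X)$.

Otherwise $X$ is a root and $C$ is its only child in $R$. We show that \eqref{eq:test} fails. The minority rule applied to $w_X\in U_{X,C}$ gives an index $i\in W_X\setminus W_C$. Choose $z$ with $e_X(z)_i\ne0$. If \eqref{eq:test} held, Eq.~\eqref{eq:first} would give $u\in K$ such that $e_X(z)+u$ vanishes outside $W_C$. Then $u\ne0$, and $u$ vanishes outside $W_X\cup W_C$. But $u$ lies in both $U_{X,X}$ and $U_{X,C}$, so each of $W_X$ and $W_C$ carries less than half of its mass. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:structure}
Under the minority rule, $p_1,\dots,p_n$ determine $G$ and $\Upsilon$. That is, two models that satisfy Definitions~\ref{def:model} and~\ref{def:minority} and have the same selected densities have the same DAG and the same design. In particular, the parents, children and spouses of every variable are determined.
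\end{theorem}
\begin{proof}
Start with $R=V$, and suppose inductively that $pa(C)$ and $W_C$ are known for all $C\notin R$. Then the subspace $K$ of Lemma~\ref{lem:sink} is known for each $X\in R$. The lemma decides from $L$ whether $X$ has a child in $R$, and yields $pa(X)$ and $W_X$ if it has none. Since $G$ is acyclic, such an $X$ exists. Remove it and repeat. Every step depends only on $p_1,\dots,p_n$.
\end{proof}

\subsection{Finding the mechanisms}

Write $f_C=b_C\,\rho_C$, where
\[
b_C(z_C)=f_C(z_C\mid o_{pa(C)}),\qquad
\rho_C(z)=\frac{f_C(z_C\mid z_{pa(C)})}{f_C(z_C\mid o_{pa(C)})}.
\]
Since $f_C$ is a conditional density, $b=b_C$ solves the linear equations
\begin{equation}\label{eq:norm}
\int b(z_C)\,\rho_C(z)\,dz_C=1\qquad\text{for all }z_{pa(C)}.
\end{equation}
As usual, $f_C$ is \emph{complete} if a function of $z_C$ with mean zero under every $f_C(\cdot\mid z_{pa(C)})$ must vanish almost everywhere.

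\begin{theorem}\label{thm:mech}
Under the minority rule, the following hold in the sense of Theorem~\ref{thm:structure}.
\begin{enumerate}
\item[(1)] Every $\rho_C$ is determined by $p_1,\dots,p_n$.
\item[(2)] Every complete mechanism is determined. This includes each binary or linear Gaussian variable that has a parent.
\item[(3)] For finite variables, the mechanisms compatible with the data are exactly the $b'_C\rho_C$, where each $b'_C$ is an arbitrary positive solution of Eq.~\eqref{eq:norm}.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) By Theorem~\ref{thm:structure}, $G$ and $\Upsilon$ are known. Restrict Eq.~\eqref{eq:first} to the coordinates outside $W_X$, where $e_X$ vanishes. The vectors $\one$ and $w_C$, $C\in ch(X)$, remain independent there, because no nonzero vector of $U_{X,X}$ is supported in $W_X$. So $\partial_X\log f_C$ is determined for every edge $X\to C$. Resetting the parents of $C$ one at a time expresses $\log\rho_C$ as a sum of such differences.

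(2) Any compatible mechanism has the form $\varphi(z_C)f_C$ by (1). Normalization says that $\varphi-1$ has mean zero under every $f_C(\cdot\mid z_{pa(C)})$. Completeness and continuity give $\varphi=1$. A binary mechanism with a parent is complete because two distinct distributions on two points are linearly independent. A linear Gaussian mechanism with a parent is complete because the normal location family is complete.

(3) Necessity follows from (1). Conversely, let $\varphi_C=b'_C/b_C$ and put
\[
f'_C=\varphi_Cf_C,\qquad q'_{i,C}\propto\varphi_Cq_{i,C},\qquad s'\propto s\Big/\prod_C\varphi_C,
\]
with $s'$ scaled to be at most $1$. This model satisfies Definition~\ref{def:model} with the same DAG and design. The factors $\varphi_C$ cancel in Eq.~\eqref{eq:model}.
\end{proof}

\begin{corollary}\label{cor:predict}
Under the minority rule, let $T$ be a binary variable with a parent. Then the selected densities determine both $P(T\mid pa(T))$ and $P(T\mid V\setminus\{T\})$.
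\end{corollary}
\begin{proof}
The first is $f_T$. As a function of $z_T$, the second is proportional to $f_T\prod_{C\in ch(T)}\rho_C$, because $b_C$ does not involve $z_T$ when $C$ is a child.
\end{proof}

\subsection{Discussion}

\begin{table}[t]
\centering
\caption{What the selected datasets determine}\label{tab:summary}
\begin{tabular}{|l|l|l|}\hline
\textbf{Object} & \textbf{Condition} & \textbf{Result}\\\hline
$MB(T)$, with high probability & faithfulness, random design, & Theorem~\ref{thm:blanket}\\
 & $n$ of order $\log|MB(T)|$ & \\\hline
DAG and manipulated variables & minority rule & Theorem~\ref{thm:structure}\\\hline
ratios $\rho_C$ & minority rule & Theorem~\ref{thm:mech}(1)\\\hline
mechanism $f_C$ & minority rule, completeness & Theorem~\ref{thm:mech}(2)\\\hline
\end{tabular}
\end{table}

Table~\ref{tab:summary} collects the results. We add three observations.
\begin{itemize}
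\item \emph{The target must be manipulated.} Without selection, the favourable case for finding causes is that $T$ is never manipulated \citep{peters2016,yu2018}. Under arbitrary selection this case is hopeless. For finite variables, we can replace $f_T$ by a uniform density and $s$ by a multiple of $sf_T$ without changing any dataset. If $T$ is always manipulated, then $f_T$ does not occur in Eq.~\eqref{eq:model}. So $0<|W_T|<n$ is necessary.
\item \emph{The distributions of roots are lost.} For a root, $\rho_C\equiv1$, so every positive density solves Eq.~\eqref{eq:norm}. By Theorem~\ref{thm:mech}, this is the only ambiguity in the mechanisms of a binary network.
\item \emph{Different laboratories may select differently.} Suppose the datasets fall into known groups, each with its own $s$. Replace $\one$ by the group indicators in Definition~\ref{def:minority} and in $K$. The selection terms in Eqs.~\eqref{eq:first} and~\eqref{eq:second} still lie in $K$, so Theorems~\ref{thm:structure} and~\ref{thm:mech} hold with the same proofs.
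\end{itemize}

\section{The SIMB algorithm}\label{sec:alg}

\subsection{Overview of SIMB}

Algorithm~\ref{alg:simb} uses \underline{S}elected \underline{I}nterventional datasets for \underline{M}arkov \underline{B}lanket discovery. It carries out the proof of Theorem~\ref{thm:structure}, and is therefore correct under the minority rule. Each residual is computed by a linear program.

\begin{algorithm}[t]
\caption{The SIMB algorithm}\label{alg:simb}
\KwIn{the selected densities $p_1,\dots,p_n$}
\KwOut{$pa(X)$ and $W_X$ for all $X$, and hence all MBs}
$R\leftarrow V$, and $K_X\leftarrow\spn\{\one\}$ for all $X$\;
\While{$R\ne\emptyset$}{
 apply the test of Lemma~\ref{lem:sink}, with $K=K_X$, until some $X\in R$ is found to have no child in $R$\;
 record $pa(X)$ and $W_X$ as given by the lemma\;
 $K_Y\leftarrow K_Y+\spn\{w_X\}$ for each $Y\in pa(X)$\;
 $R\leftarrow R\setminus\{X\}$\;
}
\end{algorithm}

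\subsection{Tracing the SIMB algorithm}

Take $A\to T\to B\leftarrow C$ with $\Upsilon_1=\{A,B\}$, $\Upsilon_2=\{T\}$, $\Upsilon_3=\{C\}$ and $\Upsilon_4=\emptyset$. This design meets the sufficient condition given after Definition~\ref{def:minority}. In the first round:
\begin{itemize}
\item $T$ has $r=2$ and is rejected.
\item $A$ has $r=1$ and $W=\{2\}$. It is rejected because $\partial_AL$ differs between datasets 1 and 4.
\item $C$ has $r=1$ and $W=\{1\}$. It is rejected because $\partial_CL$ differs between datasets 3 and 4.
\item $B$ has $r=1$ and $W=\{1\}$. The entries of $\partial_BL$ agree on datasets 2 to 4, so $B$ is accepted, with parents $T$ and $C$.
\end{itemize}
Now $w_B$ enters $K_T$ and $K_C$. Then $C$ is accepted as a root with $W_C=\{3\}$, and $T$ is accepted with $W_T=\{2\}$ and parent $A$. Finally, $A$ is accepted as a root with $W_A=\{1\}$. The steps are the same for every $s$.

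\subsection{Complexity of SIMB}

Suppose that in-degrees are at most $d$ and that each variable has at most $v$ values. The witnesses in Lemma~\ref{lem:visible} differ from $o$ in at most $d+1$ variables. So Lemma~\ref{lem:sink} remains valid when $z$ is restricted to such \emph{test points}. SIMB then makes at most $M^2$ tests, each on $O(M(vM)^{d+1})$ vectors of length $n$. This cost is polynomial for fixed $d$, whatever the sizes of the MBs and the form of $s$.

When the experiments are small, the densities can be replaced by samples.

\begin{theorem}\label{thm:finite}
Let all variables be binary, with in-degrees at most $d$ and $|\Upsilon_i|\le k$. Assume the minority rule with a margin, $s\ge\varepsilon$, and $f_X,q_{i,X}\ge\gamma$. Assume that every edge $Y\to C$ has $\max_z|\partial_C\partial_Y\log f_C(z)|\ge\eta$, and that every manipulation of a root changes its log odds by at least $\eta$. Put $t=2k(d+1)$ and $\Lambda=2\log(1/\gamma)$. Given these constants, $G$ and $\Upsilon$ can be recovered with probability at least $1-\delta$ from
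\[
m=O\!\left(\frac{n^2\Lambda^2}{\eta^4\,\varepsilon\,\gamma^{2t}}\Bigl(t\log M+\log\frac n\delta\Bigr)\right)
\]
samples per dataset, in time polynomial in $n$, $m$ and $M^t$.
\end{theorem}
\begin{proof}
Every $|\partial_X\partial_Y\log f_C|$ is at most $\Lambda$, and $\eta\le\Lambda$. Put $\xi=\eta^2/(20\Lambda)\le\eta/20$ and $\omega=\xi/(12n)$.

\emph{(1) Estimation.} Since $\one\in K_X$, we may replace $L$ by $L-L_1\one$. Its $i$th entry $\log(p_1/p_i)$ depends on a set $S_i$ of at most $t$ variables. For every $S\supseteq S_i$, this entry equals the marginal log ratio $\lambda_S=\log(p_1(z_S)/p_i(z_S))$.

Each cell of a marginal on at most $2t$ variables has selected probability at least $\varepsilon\gamma^{2t}$. By the Chernoff bound and a union bound, with probability at least $1-\delta$, all empirical log ratios $\hat\lambda_S$ with $|S|\le2t$ are uniformly within $\omega$ of $\lambda_S$. Assume this event.

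For each $i$, choose $S$ with $|S|\le t$ such that $|\hat\lambda_S-\hat\lambda_{S\cup S'}|\le2\omega$ for all $S'$ with $|S'|\le t$. The set $S_i$ qualifies. Taking $S'=S_i$ shows that any qualifying $\hat\lambda_S$ is within $3\omega$ of $\log(p_1/p_i)$. Hence all first and second differences are estimated within $12n\omega=\xi$ in norm.

\emph{(2) The modified test.} Use the test points and write $K=K_X$. Let $\hat y$ be the estimated second difference at $X$ farthest from $K$. Call a coordinate \emph{large} if its absolute value exceeds $\eta/2$.

If $\hat y$ is within $\xi$ of $K$, accept $X$ as a root. For $W_X$, return the large coordinates of the residual of the estimated $\partial_XL(z)$, where $z$ differs from $o$ only at $X$.

Otherwise, let $W$ be the set of large coordinates of $\res(\hat y,K)$, with indicator $w$. Accept $X$ if both of the following hold:
\begin{itemize}
\item every estimated second difference is within $\xi$ of $K+\spn\{w\}$;
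\item every estimated first difference is within $\xi$ of $K$ on the coordinates outside $W$.
\end{itemize}
In this case return $W_X=W$. As parents, return those $Y$ for which some estimated $\partial_X\partial_YL(z)$ is farther than $\xi$ from $K$.

\emph{(3) Two estimates.} Let $C\in ch[X]$ with $K\subseteq U_{X,C}$.

(i) By Lemma~\ref{lem:decode}(a), a vector in $a\,w_C+U_{X,C}$ has distance at least $|a||W_C|\ge|a|$ from $K$. The distance equals $|a||W_C|$ for a vector in $a\,w_C+K$.

(ii) Suppose that $e$ vanishes outside $W_C$ and $y\in e+\nu+K$ with $\|\nu\|\le\xi$. Write $\res(y,K)=e+\nu+u$ with $u\in K$. The margin and the minimality of the residual give
\[
\|e\|+\tfrac13\|u\|-\xi\le\|e+\nu+u\|\le\|e\|+\xi .
\]
So $\|u\|\le6\xi$, and the residual is within $7\xi$ of $e$.

\emph{(4) Correctness.} Assume that the earlier removals were correct, and define $\Gamma$ as in the proof of Lemma~\ref{lem:sink}. If $\Gamma=\emptyset$, the test accepts a root, and (ii) shows that $W_X$ is correct. If $\Gamma\ne\emptyset$, then by (i) the distance of $\hat y$ from $K$ is at least $\eta-\xi>\xi$.

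Let $\Gamma=\{C\}$. By (i) and the choice of $\hat y$, the vector that $\hat y$ estimates lies in $a\,w_C+K$ with $|a|\ge\eta-2\xi$. Since $9\xi<\eta/2$, (ii) gives $W=W_C$. If $C=X$, the test accepts, and (i) shows that the parents are correct.

If instead $C$ is a child, let $z$ differ from $o$ only at $X$. Acceptance would give $u\in K$ such that $e_X(z)+u$ has mass at most $2\xi$ outside $W_C$. At least a third of the mass of $u$ lies outside $W_X\cup W_C$, so $\|u\|\le6\xi$. A coordinate in $W_X\setminus W_C$ then gives $\eta\le8\xi$, which is false.

Let $|\Gamma|\ge2$. The proof of Lemma~\ref{lem:sink} supplies distinct $C,C'\in\Gamma$ and two second differences $y_1,y_2$. Here $y_1\in a\,w_C+K$ with $|a|\ge\eta$. The coefficients of $y_2$ on $w_{C'}$ and $w_C$ have absolute values at least $\eta$ and at most $\Lambda$, respectively. Acceptance would put both vectors within $2\xi$ of $K+\spn\{w\}$. Then, for some $|\tau|\le1$, either $y_2-\tau y_1$ or $y_1-\tau y_2$ is within $4\xi$ of $K$. In the first case, (i) for $C'$ gives $\eta\le4\xi$. In the second, (i) for $C'$ gives $|\tau|\le4\xi/\eta$, and (i) for $C$ then gives $\eta\le4\xi+4\xi\Lambda/\eta\le2\eta/5$. Both are false.

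So exactly the variables with no child in $R$ are accepted, with correct outputs. Enumerating the marginals and solving the linear programs takes the stated time.
\end{proof}

\section{How many experiments are needed?}\label{sec:number}

\subsection{Random experiments}

\begin{theorem}\label{thm:upper}
For each $\pi\in(0,\frac12)$ there is a constant $c_\pi$ with the following property. Fix a DAG with at most $\Delta\ge1$ children per variable. If $n\ge c_\pi(\Delta+\log(M/\delta))$, then a random design with rate $\pi$ satisfies the minority rule with probability at least $1-\delta$. On this event, Theorems~\ref{thm:structure} and~\ref{thm:mech} apply to all mechanisms, intervention densities and selection functions allowed by Definition~\ref{def:model}.
\end{theorem}
\begin{proof}
All constants below depend only on $\pi$. Fix $X$ and $Y\in ch[X]$. Let $\zeta_i$ be the vector with first entry $1$ and further entries $((w_C)_i-\pi)/\sqrt{\pi(1-\pi)}$, for $C\in ch[X]\setminus\{Y\}$. It has at most $\Delta+1$ entries. The vectors of $U_{X,Y}$ have the form $(\langle a,\zeta_i\rangle)_{i\le n}$. Put
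\[
F(a)=\sum_{i=1}^n\bigl(1-2(w_Y)_i\bigr)|\langle a,\zeta_i\rangle|,\qquad H(a)=\sum_{i=1}^n|\langle a,\zeta_i\rangle| .
\]
The inequality of Definition~\ref{def:minority} follows if $F>0$ on the Euclidean unit sphere.

For a unit vector $a$, the variable $Z=\langle a,\zeta_i\rangle$ has $\mathbb EZ^2=1$. By Hoeffding's lemma it is sub-Gaussian, uniformly in $a$, so $\mathbb EZ^4$ is bounded. H\"older's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^4)^{-1/2}$. Since $(w_Y)_i$ is independent of $\zeta_i$, we obtain $\mathbb EF(a)\ge\mu n$ for a constant $\mu\in(0,1]$. Also $\mathbb EH(a)\le n$. Hoeffding's inequality for sub-Gaussian sums \citep{vershynin2018} now gives
\[
F(a)\ge\mu n/2\quad\text{and}\quad H(a)\le2n,
\]
except with probability $O(e^{-cn})$ for a constant $c>0$.

Take a $\nu$-net of the sphere, with $\nu=\mu/16$ and at most $(3/\nu)^{\Delta+1}$ points. Suppose both inequalities hold on the net. Since $H$ is a seminorm, its maximum on the sphere is at most $2n/(1-\nu)\le4n$. Moreover $|F(a)-F(a')|\le H(a-a')$. Hence $F\ge\mu n/2-4n\nu>0$ on the whole sphere.

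There are at most $M^2$ pairs $(X,Y)$, and each $W_Y$ is empty with probability $(1-\pi)^n$. The total failure probability is therefore
$O(M^2(3/\nu)^{\Delta+1}e^{-cn})+M(1-\pi)^n$.
This is at most $\delta$ when $c_\pi$ is large enough.
\end{proof}

\subsection{A matching lower bound}

A term $\log M$ is needed even without selection. The term $\Delta$ has a different origin. Reweighting the values of a child changes its normalizing factor, which is a function of its parents. With more children than datasets, these changes can be combined to imitate an edge between the parents.

\begin{theorem}\label{thm:lower}
Let $1\le\Delta<M$ and $1\le n\le\max\{\Delta/12,\ \log_2M-5\}$. Let the design be drawn from any distribution that does not depend on the model. Consider any learner that receives $\Upsilon$ and the exact densities $p_1,\dots,p_n$. There is a model on which it returns a wrong DAG with probability greater than $1/3$. The model can be chosen with a faithful linear Gaussian population distribution, at most two parents per variable, and at most $\Delta$ children per variable.
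\end{theorem}
\begin{proof}
We draw a model independently of the design and bound the average error from below.

\emph{(1) The case $n\le\Delta/12$.} Fix variables $X,Z_1,\dots,Z_\Delta$. Choose $J$ uniformly from $\{1,\dots,\Delta\}$ and let $T=Z_J$. Draw all $\alpha_j,\beta_j$, and $\theta_j$ for $j\ne J$, independently and uniformly from $[1,2]$. Write $u_j=\alpha_jz_X+\beta_jz_T$.

For $j\ne J$, give $Z_j$ the parents $X,T$, the mechanism $N(\theta_ju_j,\theta_j)$, and the intervention density $N(0,\theta_j)$. Fix a small $\kappa\in(0,1)$. A fair coin chooses between two hypotheses:
\begin{itemize}
\item \emph{$X$ is only a spouse of $T$.} Then $T$ is a root, and we set $\theta_J=0$.
\item \emph{$X$ is also a parent of $T$.} Then $\theta_J$ is uniform on $(0,\kappa)$. The mechanism of $T$ is $N(-\alpha_Jz_X/\beta_J,\ 1/(\theta_J\beta_J^2))$, and its intervention density is $N(0,1)$.
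\end{itemize}
All other variables are roots. Each root is a centred normal variable whose precision is drawn uniformly from $[1,2]$, and a manipulation raises this precision by $1$. Given the DAG, the coefficients and noise variances have a joint density. Unfaithful parameters form a null set \citep{spirtes2000}, so $P$ is faithful almost surely.

Choose $s(z)\propto\exp(-c_0\sum_Yz_Y^2)/P(z)$. The constant $c_0$ exceeds every eigenvalue of every precision matrix that can occur, so $s$ is bounded and can be scaled into $(0,1]$. The intervention densities $q_Y$ do not depend on $i$, and
\[
p_i(z)\propto\exp\Bigl(-c_0\sum_Yz_Y^2\Bigr)\prod_{Y\in\Upsilon_i}\frac{q_Y}{f_Y}.
\]
Under both hypotheses, up to additive constants,
\[
-2\log\frac{f_Y}{q_Y}=
\begin{cases}
\theta_ju_j^2-2z_Yu_j,& Y=Z_j,\ j\ne J,\\
\theta_Ju_J^2-z_T^2,& Y=T,\\
-z_Y^2,&\text{otherwise.}
\end{cases}
\]
Reveal $J$ and all $\alpha_j,\beta_j$ to the learner. The densities then depend on the remaining unknowns only through
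\[
\sum_{j=1}^\Delta\theta_j\psi_j,\qquad\text{where }\psi_j=w_{Z_j}\otimes(\alpha_j^2,\alpha_j\beta_j,\beta_j^2)\in\R^{3n}.
\]
The vectors $\psi_j$ that lie outside the span of the others are linearly independent, so there are at most $3n$ of them. The index $J$ is independent of all the $\psi_j$. With probability at least $1-3n/\Delta\ge3/4$, we can therefore write $\psi_J=\sum_{j\ne J}a_j\psi_j$. Take the solution $a$ of least Euclidean norm.

On this event the displayed sum equals $\sum_{j\ne J}(\theta_j+\theta_Ja_j)\psi_j$. The uniform distribution on a unit cube and its translate by $\theta_Ja$ have total variation distance at most $\min\{1,\kappa\sum_j|a_j|\}$. By dominated convergence, the expectation of this bound on the event tends to $0$ as $\kappa\to0$. The average error in deciding the coin is thus at least $3/8-o(1)$, which exceeds $1/3$ for small $\kappa$.

\emph{(2) The case $n\le\log_2M-5$.} This is a randomized form of the counting argument of \citet{eberhardt2005}. Take $s\equiv1$. Pair the variables uniformly at random, leaving one fixed variable isolated if $M$ is odd. Let each pair be standard bivariate normal with correlation $1/2$, and orient its edge by a fair coin. Use the intervention density $N(0,2)$ throughout. If a pair $X,Y$ has $w_X=w_Y$, the data do not depend on its orientation.

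Reveal $\lfloor M/4\rfloor$ pairs in turn. At each step, $N\ge M/2$ variables are unmatched. Choose one whose vector $w_X$ is most frequent among them. Its partner has the same vector with probability at least $(N2^{-n}-1)/(N-1)\ge2^{-n-1}$. No such pair occurs with probability at most $\exp(-\lfloor M/4\rfloor2^{-n-1})\le e^{-2}$. The average error is therefore at least $(1-e^{-2})/2>1/3$.
\end{proof}

For a random design the vectors $\psi_j$ are exchangeable, so $J$ can be fixed in advance in part (1). In those networks $|MB(T)|=\Delta$. Theorem~\ref{thm:blanket} finds this MB from $O(\log\Delta)$ random datasets. Yet deciding whether one specified member is a cause of $T$ requires $\Omega(\Delta)$ of them.

\section{Conclusion and future work}\label{sec:conclusion}

In this paper, we have shown that hard interventions on unknown variables can overcome an arbitrary positive selection function shared by the datasets, provided there are no hidden confounders. Under the minority rule they determine the DAG, the manipulated variables and all complete mechanisms. The number of non-adaptive experiments needed for the DAG is $\Theta(\Delta+\log M)$.

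The work is theoretical, and we have not evaluated SIMB on data. Our finite-sample bound is polynomial only for experiments of bounded size, whereas the designs of Theorem~\ref{thm:upper} manipulate a constant fraction of the variables. The best trade-off between datasets and samples remains open. So do the benefit of adaptive designs and the extension to hidden confounders.

\begin{thebibliography}{99}\small

\bibitem[Aliferis et~al.(2010)]{aliferis2010}
C.~F. Aliferis, A.~Statnikov, I.~Tsamardinos, S.~Mani and X.~D. Koutsoukos. Local causal and Markov blanket induction for causal discovery and feature selection for classification, Part I. \emph{Journal of Machine Learning Research}, 11, 2010.

\bibitem[Bareinboim et~al.(2014)]{bareinboim2014}
E.~Bareinboim, J.~Tian and J.~Pearl. Recovering from selection bias in causal and statistical inference. In \emph{AAAI}, 2014.

\bibitem[Cand\`es and Tao(2005)]{candes2005}
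E.~J. Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Transactions on Information Theory}, 51(12), 2005.

\bibitem[Chen and Mooij(2026)]{chen2026}
L.~Chen and J.~M. Mooij. Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301, 2026.

\bibitem[Dai et~al.(2025)]{dai2025}
H.~Dai et al. When selection meets intervention: Additional complexities in causal discovery. In \emph{ICLR}, 2025.

\bibitem[D'Haultf{\oe}uille(2010)]{dh2010}
X.~D'Haultf{\oe}uille. A new instrumental method for dealing with endogenous selection. \emph{Journal of Econometrics}, 154(1), 2010.

\bibitem[Didelez et~al.(2010)]{didelez2010}
V.~Didelez, S.~Kreiner and N.~Keiding. Graphical models for inference under outcome-dependent sampling. \emph{Statistical Science}, 25(3), 2010.

\bibitem[Eberhardt et~al.(2005)]{eberhardt2005}
F.~Eberhardt, C.~Glymour and R.~Scheines. On the number of experiments sufficient and in the worst case necessary to identify all causal relations among $N$ variables. In \emph{UAI}, 2005.

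\bibitem[Evans and Didelez(2015)]{evans2015}
R.~J. Evans and V.~Didelez. Recovering from selection bias using marginal structure in discrete models. In \emph{UAI Workshop on Advances in Causal Inference}, 2015.

\bibitem[He and Geng(2016)]{he2016}
Y.-B. He and Z.~Geng. Causal network learning from multiple interventions of unknown manipulated targets. arXiv:1610.08611, 2016.

\bibitem[Hou et~al.(2026)]{hou2026}
X.~Hou, K.~Park and H.~Li. Statistical inference for causal discovery under selection and latent variables via single-target interventions. arXiv:2609.28856, 2026.

\bibitem[Jaber et~al.(2020)]{jaber2020}
A.~Jaber, M.~Kocaoglu, K.~Shanmugam and E.~Bareinboim. Causal discovery from soft interventions with unknown targets: Characterization and learning. In \emph{NeurIPS}, 2020.

\bibitem[Liu et~al.(2014)]{liu2014}
S.~Liu, J.~A. Quinn, M.~U. Gutmann, T.~Suzuki and M.~Sugiyama. Direct learning of sparse changes in Markov networks by density ratio estimation. \emph{Neural Computation}, 26(6), 2014.

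\bibitem[Liu et~al.(2026)]{liu2026}
X.~Liu, Z.~Li, F.~Xie, Y.~Zeng, H.~Zhang, K.~Zhang and R.~Cai. Local causal discovery from multiple interventional datasets with latent variables. arXiv:2612.10686, 2026.

\bibitem[Luo et~al.(2026)]{luo2026}
G.~Luo, L.~Li, G.~Chen, H.~Dai and K.~Zhang. Characterization and learning of causal graphs with latent confounders and post-treatment selection from interventional data. In \emph{ICLR}, 2026. arXiv:2509.25800.

\bibitem[Margaritis and Thrun(1999)]{margaritis1999}
D.~Margaritis and S.~Thrun. Bayesian network induction via local neighborhoods. In \emph{NIPS}, 1999.

\bibitem[Mokhtarian et~al.(2021)]{mokhtarian2021}
E.~Mokhtarian, S.~Akbari, A.~Ghassami and N.~Kiyavash. A recursive Markov boundary-based approach to causal structure learning. In \emph{KDD Workshop on Causal Discovery}, 2021.

\bibitem[Peters et~al.(2016)]{peters2016}
J.~Peters, P.~B\"uhlmann and N.~Meinshausen. Causal inference by using invariant prediction: Identification and confidence intervals. \emph{Journal of the Royal Statistical Society B}, 78(5), 2016.

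\bibitem[Spirtes et~al.(2000)]{spirtes2000}
P.~Spirtes, C.~Glymour and R.~Scheines. \emph{Causation, Prediction, and Search}. MIT Press, second edition, 2000.

\bibitem[Squires et~al.(2020)]{squires2020}
C.~Squires, Y.~Wang and C.~Uhler. Permutation-based causal structure learning with unknown intervention targets. In \emph{UAI}, 2020.

\bibitem[Var{\i}c{\i} et~al.(2023)]{varici2023}
B.~Var{\i}c{\i}, E.~Acart\"urk, K.~Shanmugam, A.~Kumar and A.~Tajer. Score-based causal representation learning with interventions. arXiv:2301.08230, 2023.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Xu et~al.(2026)]{xu2026}
T.~Xu, A.~Taeb, S.~K\"u\c{c}\"ukyavuz and A.~Shojaie. Mixed-integer programming for causal discovery with unknown hard-intervention targets. arXiv:2611.01267, 2026.

\bibitem[Yu et~al.(2018)]{yu2018}
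K.~Yu, L.~Liu and J.~Li. Discovering Markov blanket from multiple interventional datasets. arXiv:1801.08295, 2018.

\end{thebibliography}
\end{document}
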